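# Symmetry, Independence and Gaussianity: A Classification of Structure-Preserving Score-Based Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariance is a linear constraint that can be imposed on a score model at every noise level without biasing the generated distribution. We determine all linear constraints with this property, under a mild regularity assumption. Constrained training recovers every target that the constraint can represent if and only if these targets form a family of one explicit kind. Its members are products of a Gaussian factor, whose covariance is governed by a Jordan algebra, and of independent blocks. Each block carries a generalized symmetry, and blocks may share their densities. For every other constraint there are representable, strongly log-concave targets on which exact population training leaves a positive Wasserstein-1 error, at least of the order of the square root of the optimal loss. The proof rests on a classification of the vector spaces of polynomials closed under the Ornstein–Uhlenbeck generator and the inner product of gradients. We also identify all coarse-grainings that commute with noising, and we compute the distribution that each admissible family learns from arbitrary data.

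## 1 Introduction

A score-based generative model (SGM) learns the score of the target at every noise level, whereas prior knowledge usually concerns only the clean target. Building such knowledge into the architecture therefore requires some compatibility with noising.

Group symmetry is compatible. Chen, Katsoulakis and Zhang [1] showed that equivariant score matching on raw data learns the score of the augmented data. They combined this with their Wasserstein Uncertainty Propagation theorem to bound the generation error. They also observed that symmetrization is a conditional expectation, and proposed extending the theory to other coarse-grainings.

This raises the question of how far such a theory can go: **which structures can be built into an SGM without loss?** Equivariance, locality, weight sharing, low interaction order and dependence on collective variables are all linear constraints on the score. We answer the question for all linear constraints at once. The admissible ones are those whose log-densities, relative to the Gaussian prior, are exactly the functions

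$$u(x)=q(x_0)+\sum_{C}\ \sum_{i\in C}F_C\big(\sigma_i(x_i)\big). \tag{1}$$

Here $x=(x_0,\dots,x_k)$ is an orthogonal decomposition, and $q$ ranges over a Jordan-closed space of quadratics. Each $\sigma_i$ is a polynomial map that generalizes the orbit map of a compact group. The functions $F_C$ are arbitrary.

**1. Classification of consistent architectures (Section 4).** Theorem 1 shows that consistency of training, preservation of the constraint by noising, and the form (1) are equivalent. When they fail, it gives a lower bound on the error of the generated distribution. In particular, for a non-Gaussian target that does not factorize, generalized symmetry is the only admissible linear inductive bias.

**2. An algebraic rigidity theorem (Sections 4 and 6).** Theorem 2 classifies the vector spaces of polynomials closed under the Ornstein–Uhlenbeck generator and $(u,v)\mapsto\nabla u\cdot\nabla v$. Closure under multiplication is not assumed. We attach to the space a system of constant-coefficient PDEs, prove that its characteristic set is a union of orthogonal subspaces, and use Liouville arguments along gradient flows to split the space accordingly.

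**3. Coarse-graining and training on arbitrary data (Sections 4 and 5).** Corollary 2 determines the $\sigma$-algebras whose conditional expectations commute with noising, which delimits the extension proposed in [1]. Some of them come from no linear group action. Theorem 3 shows that each admissible family is equivalent to an explicit transformation of the data, of which group augmentation is one case.

### 1.1 Related work

**Structure-preserving generative models.** Group symmetry is treated in [16] for flows, [5] for GANs and [1] for SGMs. Recent work includes diffusion on quotient spaces [23] and an equivalence between equivariance and augmentation for discrete diffusion [4]. Linear subspace structure is used in [6], and locality in [11, 14]. These works start from a given structure. We know of no earlier converse. A positive score matching loss does not by itself imply a wrong generated distribution [15], so inconsistency needs its own proof.

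**Jordan algebras.** Jensen [13] characterized by Jordan algebras the Gaussian models that are linear in both the covariance and its inverse. Forbes and Lauritzen [10] showed that score matching agrees with maximum likelihood in these models. They account for the term $q$ in (1).

**Laplacian algebras.** The closest mathematical work is that of Mendes and Radeschi [18, 19], which builds on [17]. They identify the polynomial *algebras* that contain $|x|^2$ and are closed under the Laplacian with partitions into smooth equidistant fibres. Related polynomial images of diffusions are studied in [2]. We use the higher products and the Reynolds operator of [18]. That theory describes a single block of (1). Gaussian factors, independence and weight sharing appear only when closure under multiplication is dropped, and Theorem 2 says that nothing else appears.

### 1.2 Organization

Section 2 fixes the setting, and Section 3 defines the structures. Section 4 contains the classification and its consequences. Section 5 treats training on arbitrary data. Section 6 proves the algebraic theorem, and Section 7 concludes. Supporting lemmas are proved in the appendices.

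## 2 Background

Let $\gamma$ be the standard Gaussian measure on the Euclidean space under consideration. The noising process is $dX_t=-X_t\,dt+\sqrt2\,dW_t$, with generator $L=\Delta-x\cdot\nabla$ and semigroup $P_t$. Put $\Gamma(u,v)=\nabla u\cdot\nabla v$.

We use the following standard facts [3].

- The eigenspace of $L$ with eigenvalue $-n$ is a finite-dimensional space of polynomials. The resulting Hermite expansion $u=\sum_nu_n$ converges in $H^1(\gamma)$ for $u\in H^1(\gamma)$.
- $\nabla P_t=e^{-t}P_t\nabla$, and $2\int_0^\infty\|\nabla P_t\psi\|_{L^2(\gamma)}^2\,dt=\operatorname{Var}_\gamma\psi$.
- By hypercontractivity, $P_1$ is bounded from $H^1(\gamma)$ to $W^{1,4}(\gamma)$.

For a law $\pi$, let $\pi_t$ be the law of $X_t$ when $X_0\sim\pi$, and let $\mathbf w_t^\pi=\nabla\log(d\pi_t/d\gamma)$. We write the score approximation as $-x+\mathbf v_t(x)$.

A *model* is a measurable field $\mathbf v$ with $\sup_t(|\mathbf v_t(0)|+\operatorname{Lip}\mathbf v_t)<\infty$ that vanishes for $t\ge T$, for some finite $T$. It generates the law $m_{\mathbf v}$ of $Y_T$, where

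$$dY_t=\big(-Y_t+2\mathbf v_{T-t}(Y_t)\big)dt+\sqrt2\,dW_t,\qquad Y_0\sim\gamma .$$

Increasing $T$ does not change $m_{\mathbf v}$. The explicit score matching loss is

$$\mathcal J(\pi,\mathbf v)=\int_0^\infty\!\!\int|\mathbf v_t-\mathbf w^\pi_t|^2\,d\pi_t\,dt .$$

If $\pi$ has a finite second moment and $D_{\rm KL}(\pi\|\gamma)<\infty$, then de Bruijn's identity and Girsanov's theorem give [7, 21]

$$\mathcal J(\pi,0)=D_{\rm KL}(\pi\|\gamma),\qquad D_{\rm KL}(\pi\|m_{\mathbf v})\le\mathcal J(\pi,\mathbf v). \tag{2}$$

**Definition 1.** A *linear architecture* is a closed linear subspace $\mathcal V\subset L^2_{\rm loc}(\mathbb R^d;\mathbb R^d)$. A *$\mathcal V$-model* is a model with $\mathbf v_t\in\mathcal V$ for all $t$. Put

$$H=\{u\in H^1(\gamma):\nabla u\in\mathcal V\},\qquad H_0=\{u\in H:\nabla u\text{ is Lipschitz}\}.$$

A law $\pi$ with a finite second moment is *representable* if $d\pi/d\gamma=e^u$ for some $u\in H_0$.

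**Assumption 1.** Every field in $\mathcal V\cap L^2(\gamma)$ is an $L^2(\gamma)$-limit of Lipschitz fields in $\mathcal V$. If the field is a gradient, the approximating fields can be chosen to be gradients.

For equivariant fields this follows by averaging approximations over the group. For fields with prescribed receptive fields it follows by truncating Hermite expansions and cutting off each term in its own variables.

On polynomials we use the Fischer inner product $\langle f,g\rangle_F=(f(\partial)g)(0)$. Different degrees are orthogonal, and multiplication by $f$ is adjoint to $f(\partial)$. For $f$ homogeneous of degree $n$,

$$\big\langle f,\langle z,\cdot\rangle^n\big\rangle_F=n!\,f(z). \tag{3}$$

## 3 Structured distributions

### 3.1 Exact coarse-grainings

**Definition 2.** An *exact coarse-graining* of a Euclidean space $E\ne\{0\}$ is a map $\sigma=(\sigma^1,\dots,\sigma^m)$ whose components are homogeneous polynomials of positive degree, such that $\sigma^1=|x|^2$ and

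$$\Delta\sigma^\alpha=b^\alpha(\sigma),\qquad\Gamma(\sigma^\alpha,\sigma^\beta)=g^{\alpha\beta}(\sigma)$$

for some polynomials $b^\alpha,g^{\alpha\beta}$. Exact coarse-grainings have the *same type* if their degrees agree and the same $b,g$ can be used for all of them.

Generators of the invariant polynomials of a compact group $G\subset O(E)$ give an exact coarse-graining whose fibres are the orbits.

A *Laplacian algebra* is a graded polynomial algebra that contains $1$ and $|x|^2$ and is closed under $\Delta$. The algebra $\mathbb R[\sigma]$ is one. The next lemma belongs to the theory of [17, 18, 19]. Appendix A gives a direct proof of it and of Lemma 2.

**Lemma 1.** *Let $A$ be a Laplacian algebra and $R$ the Fischer-orthogonal projection onto $A$. Then $A=\mathbb R[\sigma]$ for an exact coarse-graining $\sigma$, and $RL=LR$. For each $y\in\sigma(E)$ there is a probability measure $\nu_y$, with support equal to $\sigma^{-1}(y)$, such that*

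$$Rf(x)=\int f\,d\nu_{\sigma(x)},\qquad R\langle z,\cdot\rangle^n=\int\langle\xi,\cdot\rangle^n\,\nu_{\sigma(z)}(d\xi).$$

**Lemma 2.** *Let $\sigma_i$ be exact coarse-grainings of the same type on spaces $E_i$, with fibre measures $\nu_y^i$.*

1. *The set $\Omega=\sigma_i(E_i)$ and the measure $\gamma_\Omega=(\sigma_i)_*\gamma$ do not depend on $i$. Polynomials are dense in $L^2(\gamma_\Omega)$.*
2. *There are Markov kernels $T_t$ on $\Omega$ with $P_t(F\circ\sigma_i)=(T_tF)\circ\sigma_i$ for all $i$.*
3. *There are functions $K_\lambda$ with $\int e^{\lambda\langle x,\xi\rangle}\nu^i_y(d\xi)=K_\lambda(\sigma_i(x),y)$ for all $i$.*
4. *The distance $\delta(y,y')$ between $\sigma_i^{-1}(y)$ and $\sigma_i^{-1}(y')$ does not depend on $i$, and it equals $\mathcal W_2(\nu_y^i,\nu^i_{y'})$.*

We equip $\Omega$ with the metric $\delta$, so that each $\sigma_i$ is 1-Lipschitz.

### 3.2 Structures

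**Definition 3.** A *structure* on $\mathbb R^d$ consists of:

- an orthogonal decomposition $\mathbb R^d=E_0\oplus E_1\oplus\dots\oplus E_k$, where $k=0$ and $E_0=\{0\}$ are allowed;
- a linear space $\mathcal Q$ of symmetric operators on $E_0$ closed under $(Q,Q')\mapsto QQ'+Q'Q$, and a subspace $M\subset E_0$ with $\mathcal QM\subset M$;
- a partition of $\{1,\dots,k\}$ into classes $C$, and exact coarse-grainings $\sigma_i$ of $E_i$ that have the same type within each class.

A function is *structured* if it has the form (1), with measurable $F_C$ and

$$q(x_0)=c+\langle a,x_0\rangle+\langle Qx_0,x_0\rangle,\qquad c\in\mathbb R,\ a\in M,\ Q\in\mathcal Q .$$

It is a *structured polynomial* if the $F_C$ can be taken to be polynomials.

| Structure | Laws with structured log-density |
|---|---|
| One block, $\sigma$ the invariants of $G$ | $G$-invariant laws |
| $\sigma_i$ injective, singleton classes | independent blocks |
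| $\sigma_i$ injective, one class | independent, identically distributed blocks |
| One block, $\mathcal Q=\mathbb R\,\mathrm{Id}$, $M=0$ | data on a subspace with isotropic transverse noise |
| $k=0$ | Gaussians with patterned covariance, such as circulant |

We will use that $\mathcal Q$ contains $f(Q)$ whenever $Q\in\mathcal Q$ and $f(0)=0$. This follows by polynomial interpolation on the spectrum.

**Lemma 3.** *Suppose that $\pi$ has a finite second moment, $D_{\rm KL}(\pi\|\gamma)<\infty$, and $\log(d\pi/d\gamma)$ is structured. Then each $\mathbf w^\pi_t$, $t>0$, is a locally uniform limit of Lipschitz gradients of structured functions. Moreover, there are models $\mathbf v_t^n=\nabla u^n_t$, with $u_t^n$ structured, such that $\mathcal J(\pi,\mathbf v^n)\to0$.*

*Proof.* The law $\pi$ is a product over the $E_i$. Its factor on $E_0$ is Gaussian, with mean in $M$ and covariance $\Sigma\in\mathrm{Id}+\mathcal Q$. Noising multiplies the mean by $e^{-t}$ and $\Sigma-\mathrm{Id}$ by $e^{-2t}$. The inverse covariance stays in $\mathrm{Id}+\mathcal Q$, so the log-density of this factor keeps the form $q$.

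By Lemma 2(2), the log-density $f_{i,t}$ of the $i$-th factor is a function of $\sigma_i$, and this function is common to the class. It is smooth in $(t,x_i)$ for $t>0$. Replace it by

$$\chi(|x_i|^2/r)\;n\tanh(f_{i,t}/n),$$

where $\chi\in C_c^\infty$ equals $1$ near $0$. The resulting functions are structured, and their gradients are uniformly Lipschitz for $t\in[\tau,1/\tau]$. Let $r\to\infty$ and then $n\to\infty$. The gradients converge to $\mathbf w^\pi$ locally uniformly. They also converge in $L^2(\pi_t\,dt)$ on $[\tau,1/\tau]$, by dominated convergence and (2). Set the model to zero outside this interval and let $\tau\to0$. ∎

## 4 Classification of consistent architectures

### 4.1 The main theorem

A *minimizing sequence* for $\pi$ is a sequence of $\mathcal V$-models along which $\mathcal J(\pi,\cdot)$ tends to its infimum $\mathcal J_*(\pi)$ over all $\mathcal V$-models.

**Theorem 1 (Classification).** *Let $\mathcal V$ be a linear architecture satisfying Assumption 1. The following are equivalent.*

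- **(a) Consistency.** *Every representable $\pi$ has a minimizing sequence with $m_{\mathbf v^n}\to\pi$ weakly.*
- **(b) Preservation.** *For every representable $\pi$ and every $t>0$, we have $\mathbf w_t^\pi\in\mathcal V$.*
- **(c) Structure.** *For some structure, $H$ is the space of all structured functions in $H^1(\gamma)$.*

*If they hold, then for every representable $\pi$ and every minimizing sequence, $m_{\mathbf v^n}\to\pi$ in total variation.*

*If they fail, there are $u\in H_0$, $\kappa\in\{1,2\}$ and $c>0$ with the following property. For all small $\varepsilon>0$, the representable, strongly log-concave target $\pi^\varepsilon\propto e^{\varepsilon u}\gamma$ has $\mathcal J_*(\pi^\varepsilon)\asymp\varepsilon^{2\kappa}$, and every minimizing sequence satisfies*

$$\liminf_{n\to\infty}\mathcal W_1(m_{\mathbf v^n},\pi^\varepsilon)\ \ge\ c\sqrt{\mathcal J_*(\pi^\varepsilon)}\ >\ 0. \tag{4}$$

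**Remark 1.** The upper bounds in [1] depend on the square root of the loss, and (4) is a lower bound of the same order. It holds with infinite data, exact optimization, and no restriction on the horizon or the Lipschitz constant. The architecture may contain non-gradient fields.

The core of the proof is the following theorem, proved in Section 6.

**Theorem 2 (Algebraic rigidity).** *Let $U$ be a linear space of polynomials on $\mathbb R^d$ that contains the constants. Then $LU\subset U$ and $\Gamma(U,U)\subset U$ if and only if $U$ is the space of structured polynomials of some structure.*

To connect it with training, we perturb the Gaussian. Let $\Pi^\perp$ be the projection in $L^2(\gamma;\mathbb R^d)$ onto the orthogonal complement of $\mathcal V\cap L^2(\gamma)$. Define

$$B_t(u,v)=P_t(uv)-P_tu\,P_tv,\qquad\Lambda(\mathbf g,\psi)=\int_0^\infty\langle\nabla P_t\psi,\Pi^\perp\mathbf g_t\rangle_{L^2(\gamma)}\,dt .$$

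The form $\Lambda$ is continuous in $\mathbf g\in L^2(\gamma\,dt)$ and $\psi\in L^2(\gamma)$. The next lemma is proved in Appendix B.

**Lemma 4.** *Let $u\in H_0$ and $\pi^\varepsilon\propto e^{\varepsilon u}\gamma$. Consider either of the following cases:*

- *$\kappa=1$ and $\mathbf g_t=\nabla P_tu$;*
- *$\kappa=2$, $\mathbf g_t=\frac12\nabla B_t(u,u)$, and $P_tu\in H$ for all $t$.*

*Suppose that $\Lambda(\mathbf g,\psi)\ne0$ for some $\psi\in C_c^\infty$. Then, for small $\varepsilon>0$, we have $\mathcal J_*(\pi^\varepsilon)\asymp\varepsilon^{2\kappa}$, and every minimizing sequence satisfies*

$$\liminf_n\Big|\int\psi\,d(m_{\mathbf v^n}-\pi^\varepsilon)\Big|\ge|\Lambda(\mathbf g,\psi)|\,\varepsilon^\kappa .$$

*Moreover, $\mathbf w_t^{\pi^\varepsilon}\notin\mathcal V$ for some $t>0$.*

*Proof of Theorem 1.* If (c) holds, Lemma 3 gives (b) and $\mathcal J_*(\pi)=0$. Then (2) and Pinsker's inequality give convergence in total variation, and hence (a).

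If Lemma 4 applies to some $u$ and $\psi$, then (a) and (b) fail and (4) holds, because $\psi$ is bounded and Lipschitz. It remains to prove (c) when all the quantities $\Lambda(\mathbf g,\psi)$ in Lemma 4 vanish. By continuity, they then vanish for all $\psi\in L^2(\gamma)$.

*First order.* Take $\kappa=1$ and $\psi=u$. This gives $\int_0^\infty\|\Pi^\perp\nabla P_tu\|^2dt=0$, so $P_tH_0\subset H_0$.

Let $H_4\subset H$ be the closure of $H_0$ in $W^{1,4}(\gamma)$. It is invariant under $P_t$. For $u\in H_0$, hypercontractivity gives

$$u_n=\lim_{t\to\infty}e^{nt}P_t\Big(u-\sum_{j<n}u_j\Big)\quad\text{in }W^{1,4}(\gamma). \tag{5}$$

By induction, all the Hermite components $u_n$ lie in $H_4$. Let $U$ be their span as $u$ ranges over $H_0$. Then $LU\subset U$. Since $H_0$ is dense in $H$ and the eigenspaces are finite-dimensional, the Hermite components of every element of $H$ lie in $U$. Thus $U$ is the set of polynomials in $H$.

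*Second order.* The case $\kappa=2$ is now available for every $u\in H_0$. By polarization, $\Lambda(\nabla B(u,v),\psi)=0$ for $u,v\in H_0$. This extends to $u,v\in U$, because

$$\|\nabla B_t(u,v)\|_{L^2(\gamma)}\lesssim e^{-t}\|u\|_{W^{1,4}}\|v\|_{W^{1,4}} .$$

Let $u,v\in U$ be eigenfunctions with eigenvalues $-n,-m<0$. Differentiating $P_{t-s}(P_su\,P_sv)$ in $s$ gives

$$B_t(u,v)=2\int_0^te^{-(n+m)s}P_{t-s}\Gamma(u,v)\,ds .$$

Choose $\psi=(n+m-L)\Gamma(u,v)$, so that $\int_0^\infty e^{-(n+m)s}P_s\psi\,ds=\Gamma(u,v)$. Substituting $t=r+s$, we obtain

$$0=\Lambda(\nabla B(u,v),\psi)=2\int_0^\infty\|\Pi^\perp\nabla P_r\Gamma(u,v)\|^2\,dr .$$

Hence $\Gamma(u,v)\in H$, and so $\Gamma(U,U)\subset U$.

*Conclusion.* By Theorem 2, $U$ is the space of structured polynomials of some structure. The blocks are independent under $\gamma$. By Lemma 2(1), the $L^2(\gamma)$-closure of $U$ is therefore the space of square-integrable structured functions. This closure consists of the functions whose Hermite components lie in $U$. Its intersection with $H^1(\gamma)$ is $H$, since Hermite expansions converge in $H^1(\gamma)$ and $H$ is closed. ∎

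### 4.2 Consequences

**Corollary 1 (Interacting data).** *Let $\mathcal V$ be consistent and satisfy Assumption 1. Suppose that it represents a non-Gaussian target that is not a product over any nontrivial orthogonal decomposition. Then $H=\{F\circ\sigma\}\cap H^1(\gamma)$ for a single exact coarse-graining $\sigma$ of $\mathbb R^d$. If $D\sigma$ has rank $d$ somewhere, then $H$ is the space of invariant functions of a finite subgroup of $O(d)$.*

*Proof.* The target forces $k=1$ and $E_0=\{0\}$. For the last claim, a Laplacian algebra of transcendence degree $d$ is the invariant algebra of a finite orthogonal group [19, Theorem B]. ∎

**Corollary 2 (Coarse-graining).** *Let $\mathcal G$ be a sub-$\sigma$-algebra of the Borel sets that is not $\gamma$-trivial. Then $\mathbb E_\gamma[\,\cdot\,|\mathcal G]$ commutes with all $P_t$ if and only if, up to null sets, $\mathcal G$ is generated by $x\mapsto\sigma(x_E)$. Here $x_E$ is the orthogonal projection onto a subspace $E$, and $\sigma$ is an exact coarse-graining of $E$.*

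*Proof.* Commutation means that $L^2(\mathcal G,\gamma)$ is invariant under $P_t$. Sufficiency follows from Lemma 2(2).

Conversely, an invariant closed subspace contains the Hermite components of its elements. So the polynomials in $L^2(\mathcal G,\gamma)$ form a dense algebra $U$. It is closed under $L$, and hence under $2\Gamma(u,v)=L(uv)-uLv-vLu$. Apply Theorem 2. Closure under products excludes nonconstant $q$, whose cube is not quadratic. It also excludes $k\ge2$, since $(\sum_{i\ge1}|x_i|^2)^2$ is then not additive. ∎

**Remark 2 (Symmetry without a group).** Let $A_1,\dots,A_4$ be anticommuting symmetric involutions of $\mathbb R^{16}$. Then $\sigma(x)=(|x|^2,\langle A_1x,x\rangle,\dots,\langle A_4x,x\rangle)$ is an exact coarse-graining. Its fibres are not the orbits of any group of isometries [20, Theorem A].

Convex constraints, such as bounds on the Jacobian of the score, cannot hide any further linear structure.

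**Corollary 3 (Convex classes).** *Let $\mathcal K$ be a convex set of functions with Lipschitz gradients that contains the constants. Suppose that $\log P_te^u\in\mathcal K$ whenever $t>0$, $u\in\mathcal K$ and $e^u\in L^1(\gamma)$. Then the closed span of $\mathcal K$ in $L^2(\gamma)$ is the space of square-integrable structured functions of some structure.*

*Proof.* Let $\mathcal K_p$ be the closed span in $L^p(\gamma)$. If $u\in\mathcal K$, then $\varepsilon u\in\mathcal K$ for $\varepsilon\in[0,1]$. The first expansion in (11) below gives $P_tu,\ B_t(u,u)\in\mathcal K_4$. Polarization at midpoints and continuity give $B_t(\mathcal K_4,\mathcal K_4)\subset\mathcal K_2$.

As in (5), the polynomials in $\mathcal K_2$ form a dense $L$-invariant space $U\subset\mathcal K_4$. Thus $B_t(U,U)\subset U$. Differentiating at $t=0$ gives $\Gamma(U,U)\subset U$, and Theorem 2 applies. ∎

**Remark 3 (Convolutional architectures).** Consider translation-equivariant fields on a cycle of $d$ sites with receptive radius $r\ge1$, where $2r+1<d$. The potentials $u_s=\sum_ix_ix_{i+s}$ lie in $H$ for $0\le s\le r$, but

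$$\Gamma(u_1,u_r)=2u_{r+1}+2u_{r-1}\notin H .$$

So (4) applies. Full translation equivariance is consistent, while each of these local restrictions is inconsistent on targets that it represents exactly.

## 5 Training structured SGMs on arbitrary data

Fix a structure. Let $\rho$ be any law with a finite second moment, for instance an empirical measure. Write $\mathrm{pr}_M$ and $\mathrm{pr}_{\mathcal Q}$ for the orthogonal projections onto $M$ and $\mathcal Q$, the latter for the trace inner product. Put

$$a=\mathrm{pr}_M\,\mathbb E_\rho x_0,\qquad\hat\Sigma=\mathbb E_\rho(x_0-a)(x_0-a)^\top,\qquad\Sigma=\mathrm{Id}+\mathrm{pr}_{\mathcal Q}(\hat\Sigma-\mathrm{Id}).$$

Then $\operatorname{Tr}(Q\Sigma)=\operatorname{Tr}(Q\hat\Sigma)$ for all $Q\in\mathcal Q$. The projection onto the negative eigenspaces of $\Sigma$ lies in $\mathcal Q$, so this identity forces $\Sigma\succeq0$. With $\rho^i$ the marginal of $\rho$ on $E_i$, define

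$$\mu_C=\frac1{|C|}\sum_{i\in C}(\sigma_i)_*\rho^i,\qquad S[\rho]=\mathcal N(a,\Sigma)\otimes\bigotimes_C\bigotimes_{i\in C}\int\nu_y^i\,\mu_C(dy).$$

The operator $S$ fits a Gaussian, pools tied blocks, resamples the blocks independently, and spreads each over its fibre. For a single block with a group action, it is data augmentation.

**Theorem 3.** *Let $\rho,\rho'$ have finite second moments.*

1. *$S[S[\rho]]=S[\rho]$ and $S[\rho_t]=S[\rho]_t$.*
2. *Let $\tau>0$. For every model $\mathbf v_t=\nabla u_t$ with structured $u_t$,*
$$\mathcal J(\rho_\tau,\mathbf v)=\mathcal J(S[\rho]_\tau,\mathbf v)+D_{\rm KL}(\rho_\tau\|\gamma)-D_{\rm KL}(S[\rho]_\tau\|\gamma).$$
*Along every sequence minimizing the left side among such models, the generated laws converge to $S[\rho]_\tau$ in total variation.*
3. *$\mathcal W_2(S[\rho],S[\rho'])\le\mathcal W_2(\rho,\rho')$.*

*Proof.* (1) The laws $\rho$ and $S[\rho]$ give the same integral to every structured function of at most quadratic growth. For the blocks this is the definition of $\mu_C$. For $q$ it follows from the trace identity and $Qa\in M$. These integrals determine $S[\rho]$, so $S$ is idempotent.

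Noising multiplies $a$ by $e^{-t}$ and $\hat\Sigma-\mathrm{Id}$ by $e^{-2t}$, and it replaces $\mu_C$ by $\mu_CT_t$. Moreover,

$$(\nu^i_y)_t=\int\nu_{y'}^i\,T_t(y,dy').$$

Indeed, both sides have Gaussian tails, and their moments agree because $RP_t=P_tR$. This proves the commutation.

(2) Let $u$ be structured and smooth, with bounded Hessian. Differentiating Lemma 2(2) at $t=0$, for each summand of $u$ and for its square, shows that $\Gamma(u,u)+2Lu$ is structured. For $t>0$, integration by parts gives

$$\int\big(|\nabla u|^2-2\nabla u\cdot\mathbf w_t^\rho\big)\,d\rho_t=\int\big(\Gamma(u,u)+2Lu\big)\,d\rho_t .$$

By (1), this is unchanged when $\rho$ is replaced by $S[\rho]$. If $\nabla u$ is only Lipschitz, approximate $u$ by $P_su$. Integrating in time and using (2) of Section 2 gives the identity.

By Mehler's formula and Lemma 2(3), $S[\rho]_\tau$ has a structured log-density. Lemma 3 shows that its optimal loss is zero, and the convergence follows from Pinsker's inequality.

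(3) For each class, Lemma 2(4) and the convexity of $\mathcal W_2^2$ bound the squared transport cost of its blocks by

$$|C|\,\mathcal W_2^2(\mu_C,\mu_C')\le\sum_{i\in C}\mathcal W_2^2(\rho^i,\rho'^{\,i}).$$

For the Gaussian factors we may assume $\Sigma,\Sigma'\succ0$, by noising and using (1). The map $T=\Sigma^{-1/2}(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\Sigma^{-1/2}$ satisfies $T\Sigma T=\Sigma'$. Both $T$ and $T^{-1}$ lie in $\mathrm{Id}+\mathcal Q$, which is closed under $(A,B)\mapsto ABA$ and under real powers of positive definite elements.

Take any coupling of $\rho$ and $\rho'$, and put $z=x_0-a$ and $z'=x_0'-a'$. The cost of $T$ between the centred Gaussians is

$$\operatorname{Tr}[(\mathrm{Id}-T)\Sigma]+\operatorname{Tr}[(\mathrm{Id}-T^{-1})\Sigma']=\mathbb E\big[|z|^2+|z'|^2-\langle Tz,z\rangle-\langle T^{-1}z',z'\rangle\big]\le\mathbb E|z-z'|^2 .$$

Since $\mathbb E(z-z')\perp M$, we have $|a-a'|^2+\mathbb E|z-z'|^2=\mathbb E|x_0-x'_0|^2$. Summing over the factors finishes the proof. ∎

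Thus training on an empirical measure $\pi^N$ with early stopping $\tau$ generates $S[\pi^N]_\tau$, which tends to $S[\pi^N]$ as $\tau\to0$.

**Corollary 4 (Sample complexity).** *Suppose that $\pi=S[\pi]$, with a nondegenerate Gaussian factor and boundedly supported blocks. Let $d^*=\max(3,\max_C\dim\Omega_C)$. For $N$ i.i.d. samples,*

$$\mathbb E\,\mathcal W_1(S[\pi^N],\pi)=O(N^{-1/d^*}).$$

*Proof.* The Gaussian factor contributes $O(N^{-1/2})$. By Lemma 2(4), a class contributes at most $|C|\,\mathcal W_1(\mu_C^N,\mu_C)$, where $\mu^N_C$ is the empirical measure of $|C|N$ independent points of $\Omega_C$.

A bounded part of $\Omega_C$ lies in the 1-Lipschitz image of a bounded semialgebraic section of $\sigma_i$. Its covering numbers at scale $r$ are therefore $O(r^{-d^*})$ [22, Chapter 5]. Covering numbers of this order give the empirical rate $N^{-1/d^*}$ when $d^*>2$ [8]. ∎

## 6 Proof of the algebraic result in Section 4

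*Proof of Theorem 2.* Structured polynomials are closed under $L$ and $\Gamma$ by the chain rule. We prove the converse.

**Step 0: higher products and grading.** Put $\Gamma_j(u,v)=\langle\nabla^ju,\nabla^jv\rangle$. The identity

$$L\Gamma_j(u,v)=\Gamma_j(Lu,v)+\Gamma_j(u,Lv)+2j\,\Gamma_j(u,v)+2\Gamma_{j+1}(u,v) \tag{6}$$

gives $\Gamma_j(U,U)\subset U$ for all $j\ge1$. For symmetric $Q$ we have $\Gamma(\langle Qx,x\rangle,\langle Q^jx,x\rangle)=4\langle Q^{j+1}x,x\rangle$. Hence

$$\langle Qx,x\rangle\in U\quad\Longrightarrow\quad|\mathrm{pr}_{\operatorname{ran}Q}\,x|^2\in U. \tag{7}$$

The space $U$ is spanned by eigenfunctions $u=e^{-\Delta/2}p$ of $L$, with $p$ homogeneous of some degree $n$. If $n\le1$, then $x\cdot\nabla u=nu$. If $n\ge2$, then $\Gamma_{n-1}(u,u)=|\nabla^{n-1}p|^2=\langle Qx,x\rangle$, where $\ker Q=\{e:\partial_ep=0\}$. So $u$ is constant along $\ker Q$, and (7) gives

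$$2\,x\cdot\nabla u=\Gamma(|\mathrm{pr}_{\operatorname{ran}Q}\,x|^2,u)\in U .$$

Thus $U$ is graded and closed under $\Delta$. The space $U+\mathbb R|x|^2$ has the same closure properties. We assume $|x|^2\in U$ until Step 7.

**Step 1: a system of PDEs.** The algebra $A$ generated by $U$ is a Laplacian algebra, by the product rule. If $u\in U$ is homogeneous of degree $j\ge1$, then $\Gamma_j(u,v)=j!\,u(\partial)v$. Hence $f(\partial)U\subset U$ for all $f\in A$.

Let $I$ be the Fischer-orthogonal complement of $U$ in $A$, so that $A=U\oplus I$. By adjointness, $I$ is a graded ideal of $A$. For $f\in I$ and $u,v\in U$ we have $\langle f(\partial)u,v\rangle_F=\langle u,fv\rangle_F=0$. Since $f(\partial)u\in U$, it follows that

$$f(\partial)u=0\qquad(f\in I,\ u\in U). \tag{8}$$

This is the duality of Macaulay's inverse systems, carried out inside $A$.

Let $Z\subset\mathbb R^d$ be the common zero set of $I$. It is closed, contains $0$, is invariant under real scalings, and is a union of fibres of $A$. Write $\nu_z$ for the measure of Lemma 1 on the fibre through $z$, and put

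$$k_z^n=\int\langle\xi,\cdot\rangle^n\,\nu_z(d\xi)=R\langle z,\cdot\rangle^n\in A .$$

For $z\in Z$, (3) gives $k_z^n\perp I$. Hence $k_z^n\in U$.

**Step 2: $Z$ is a union of orthogonal subspaces.** Let $z,w\in Z$. Up to a positive factor,

$$\Gamma_2(k_z^{n+2},k_w^{m+2})=\iint\langle\xi,\xi'\rangle^2\langle\xi,\cdot\rangle^n\langle\xi',\cdot\rangle^m\,\nu_z(d\xi)\,\nu_w(d\xi').$$

By the binomial theorem, $\iint\langle\xi,\xi'\rangle^2\langle\xi+\xi',\cdot\rangle^j\,d\nu_z\,d\nu_w$ lies in $U$ for every $j$. Pair it with $f^2\in I$, where $f\in I$ is homogeneous and $j=2\deg f$. By (3),

$$\iint\langle\xi,\xi'\rangle^2f(\xi+\xi')^2\,d\nu_z\,d\nu_w=0 .$$

The integrand is continuous and nonnegative, and $(z,w)$ lies in the support. Therefore

$$z,w\in Z,\quad\langle z,w\rangle\ne0\quad\Longrightarrow\quad z+w\in Z. \tag{9}$$

Let $E$ be a maximal linear subspace contained in $Z$, and let $w\in Z$ be not orthogonal to $E$. By (9), $z+\mathbb Rw\subset Z$ for a dense set of $z\in E$. Hence $E+\mathbb Rw\subset Z$, and so $w\in E$. Thus $Z\subset E\cup E^\perp$.

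It follows that $Z=\{0\}\cup E_1\cup\dots\cup E_k$, with mutually orthogonal nonzero subspaces $E_i$. Let $E_0$ be the orthogonal complement of their sum, and write $x=(x_0,x')$ with $x'=(x_1,\dots,x_k)$.

**Step 3: gradient flows.** Let $q\in U$ be homogeneous and nonnegative, and let $\Phi_t$ be the flow of $-\nabla q$. Since $x\cdot\nabla q\ge0$, the flow exists for all $t\ge0$ and $|\Phi_tx|\le|x|$. It is real-analytic on a neighbourhood of $[0,\infty)\times\mathbb R^d$.

Let $u\in U$. All $t$-derivatives of $u\circ\Phi_t$ at $t=0$ lie in $U$, being iterates of $-\Gamma(q,\cdot)$ applied to $u$. By (8) and analyticity in $t$, we get $f(\partial)(u\circ\Phi_t)=0$ for all $f\in I$ and $t\ge0$.

The function $u\circ\Phi_t$ has polynomial growth. Its Fourier transform is therefore a distribution of finite order supported in $Z$. Such a distribution is annihilated by any smooth function that vanishes to sufficiently high order on its support [12, Theorem 2.3.3]. Hence there is $\ell=\ell(u,q,t)$ such that

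$$p(\partial)^\ell(u\circ\Phi_t)=0\quad\text{for every homogeneous polynomial }p\text{ vanishing on }Z. \tag{10}$$

**Step 4: the Gaussian factor.** We first show that every homogeneous nonnegative $q\in U$ has degree at most $2$ in $x_0$. Apply (10) with $u=|x|^2$ and $p=\langle e,\cdot\rangle$, where $e\in E_0$. The function $s\mapsto|\Phi_t(x+se)|^2$ is then a polynomial, and it is bounded by $|x+se|^2$. So $\partial_e^3|\Phi_t|^2=0$. Differentiating at $t=0$ gives $\partial_e^3q=0$, as claimed.

Let $\Theta\in U$ be the sum of the $k_z^4$ as $z$ runs through bases of $E_1,\dots,E_k$. Each $\nu_z$ is supported in $Z$ and has $z$ in its support. Hence

$$\Theta(x)=\sum_{i=1}^k\Theta_i(x_i),$$

where each $\Theta_i$ is a quartic form that is positive away from $0$. For the same reason, $\Delta\Theta$ is a quadratic form with kernel $E_0$. By (7), $|x'|^2\in U$. So $U$ is closed under $x'\cdot\nabla_{x'}$, and it is bigraded in $(x_0,x')$.

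Let $0\ne u\in U$ have bidegree $(\alpha,\beta)$. The polynomials $|\nabla_{x_0}u|^2$ and $|\nabla_{x'}u|^2$ are the bihomogeneous components of $\Gamma(u,u)$, so both lie in $U$. Applying the first paragraph to the former gives $\alpha\le2$.

Suppose that $\alpha,\beta\ge1$. Then $\tilde u=\Gamma(\Theta,u)$ is nonzero. Otherwise $u$ would be constant along the flow of $-\nabla\Theta$, which converges to $(x_0,0)$, where $u$ vanishes. Now $\tilde u$ has bidegree $(\alpha,\beta+2)$. Applying $v\mapsto|\nabla_{x'}v|^2$ twice gives a nonzero nonnegative element of $U$ of degree $4\alpha$ in $x_0$. This is a contradiction.

Hence $U=U_0\oplus U_1$. Here $U_0$ consists of polynomials of degree at most $2$ in $x_0$, and $U_1$ consists of polynomials in $x'$ without constant term.

**Step 5: independence.** Suppose $k\ge2$. Fix $i$ and write $x'=(y,z)$ with $y=x_i$. The time-one flow of $-\nabla\Theta$ acts as $(y,z)\mapsto(\Phi'(y),\Phi''(z))$. Both maps have open images. Both are bounded, because along the flow $\frac d{dt}|y|^2=-8\Theta_i(y)\le-c|y|^4$, and likewise for $z$.

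Write $u\in U_1$ as

$$u=u'(y)+u''(z)+\sum_{s=1}^na_s(y)\,b_s(z),$$

where $(a_s)$ and $(b_s)$ are linearly independent families without constant terms. Let $e$ be a direction in $y$ and $e'$ a direction in $z$. The polynomial $\langle e,\cdot\rangle\langle e',\cdot\rangle$ vanishes on $Z$, so (10) gives

$$\sum_s\partial_e^\ell(a_s\circ\Phi')(y)\ \partial_{e'}^\ell(b_s\circ\Phi'')(z)=0 .$$

A bounded function annihilated by $\partial_{e'}^\ell$ for every $e'$ is constant. So, for fixed $e$ and $y$, the polynomial $\sum_s\partial_e^\ell(a_s\circ\Phi')(y)\,b_s$ is constant on an open set, and hence zero. By linear independence, $\partial_e^\ell(a_s\circ\Phi')=0$ for all $e$ and $s$. The same reasoning now gives $a_s=0$, so $n=0$.

Thus every $u\in U_1$ has the form $\sum_iu_i(x_i)$ with $u_i(0)=0$. We identify $u$ with the tuple $(u_i)$.

**Step 6: symmetry and weight sharing.** Let $u,v\in U_1$. Since $uv\in A=U\oplus I$, some element of $U$ agrees with $uv$ on $Z$. Its $U_1$-component is $(u_iv_i)$. So $U_1$ is closed under componentwise products.

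Put $r_i=|x_i|^2$ and $D=\{c\in\mathbb R^k:(c_ir_i)\in U_1\}$. For $c\in D$ and homogeneous $u\in U_1$,

$$\Gamma\big((c_ir_i),u\big)=2\deg(u)\,(c_iu_i).$$

Hence $D\,U_1\subset U_1$, and $D$ is a unital subalgebra of $\mathbb R^k$. It therefore consists of the vectors that are constant on the classes $C$ of some partition. Correspondingly, $U_1=\bigoplus_CU_C$.

Fix $C$ and put $d_i=\dim E_i$. For a quadratic form $u\in U_C$, the tuple

$$\Delta(r_iu_i)=(2d_i+8)\,u_i+r_i\,\Delta u_i,\qquad i\in C,$$

lies in $U_C$. Taking $u_i=r_i$ shows that $d_i$ is constant on $C$. For general quadratic $u$, it then follows that the number $\Delta u_i$ is constant on $C$. Consequently

$$\mathcal B=\mathbb R\,(1,\dots,1)\oplus U_C$$

is a graded algebra closed under the componentwise Laplacian. Its projection $A_i$ to the $i$-th component is a Laplacian algebra on $E_i$.

Each projection $\mathcal B\to A_i$ is injective. Indeed, let $u\in\mathcal B$ be homogeneous of degree $n$. The number $\Delta^n(u_i^2)=2^nn!\int u_i^2\,d\gamma$ does not depend on $i\in C$. So if one component of $u$ vanishes, all do.

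Choose generators of one $A_i$ by Lemma 1, and lift them to $\mathcal B$. Their components form exact coarse-grainings $\sigma_i$, $i\in C$. These have the same type, because the relations in Definition 2 hold in $\mathcal B$. Thus

$$U_C=\Big\{\sum_{i\in C}F\circ\sigma_i:\ F\text{ a polynomial},\ F(0)=0\Big\}.$$

**Step 7: removing $|x|^2$.** Return to the original $U$, so that $U+\mathbb R|x|^2=U_0\oplus U_1$. The quartic $\Theta$ lies in $U$, and so does $|x'|^2$, by (7). If $u=\tilde u+c|x|^2\in U_1$ is homogeneous and $\tilde u\in U$, then

$$2\deg(u)\,u=\Gamma(|x'|^2,u)=\Gamma(|x'|^2,\tilde u)+4c|x'|^2\in U .$$

Hence $U=(U\cap U_0)\oplus U_1$. The first summand is graded, and its linear and quadratic parts define $M$ and $\mathcal Q$. Closure under $\Gamma$ says exactly that $QQ'+Q'Q\in\mathcal Q$ and $\mathcal QM\subset M$. ∎

## 7 Conclusion

A linear constraint on the score is compatible with diffusion training exactly when it is assembled from Gaussianity, independence with weight sharing, and generalized symmetry. For these families, constrained training is equivalent to an explicit transformation of the data. Every other constraint is biased on some targets that it represents exactly.

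The classification concerns time-independent constraints and isotropic Ornstein–Uhlenbeck noising. Preservation of the constraint does not involve the sampler, so the equivalence of (b) and (c) also covers flow matching along the same path. We have proved the lower bound (4) only for the stochastic sampler. Its constant depends on the architecture and can be small, which leaves room for approximate results such as [11]. A quantitative theory of nearly preserved constraints, and a classification for nonlinear noising, remain open. Listing the exact coarse-grainings themselves is the separate geometric problem of classifying manifold submetries of spheres [18].

## Appendix A. Lemmas on exact coarse-grainings

*Proof of Lemma 1.* By (6), $A$ is closed under all $\Gamma_j$. So $a(\partial)A\subset A$ for $a\in A$, and by adjointness $R(af)=aRf$. Hilbert's argument now gives finite generation: choose finitely many homogeneous elements of $A$ that generate the same polynomial ideal as all its elements of positive degree, apply $R$, and induct on the degree. Adding $|x|^2$ to the generators gives $\sigma$.

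The self-adjoint operator $R$ commutes with multiplication by $|x|^2$, hence with $\Delta$. It preserves degrees, so it commutes with $L$. Since $\int f\,d\gamma=(e^{\Delta/2}f)(0)$, it preserves Gaussian integrals. By homogeneity, it preserves integrals against the uniform measure $\omega$ on any centred sphere.

If $f\ge0$ on such a sphere, then $\int a^2Rf\,d\omega=\int a^2f\,d\omega\ge0$ for all $a\in A$. Let $a$ be a polynomial in $Rf$ that approximates $\min(Rf,0)$. This shows that $Rf\ge0$ on the sphere. By the Riesz theorem, $Rf(x)=\int f\,d\nu$ for a probability measure $\nu$ on the sphere through $x$. This measure depends only on $\sigma(x)$. Testing with $|\sigma-\sigma(x)|^2\in A$ shows that it is carried by the fibre of $x$.

By (3),

$$\big(R\langle z,\cdot\rangle^n\big)(x)=\frac1{n!}\big\langle R\langle z,\cdot\rangle^n,\langle x,\cdot\rangle^n\big\rangle_F .$$

This is symmetric in $x$ and $z$, which gives the second formula. On the diagonal $z=x$, it increases with $A$. Comparing with $\mathbb R[|x|^2]\subset A$, whose fibre measure is $\omega$, and summing over $n$ gives

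$$\int e^{\lambda\langle x,\xi\rangle}\,\nu_{\sigma(x)}(d\xi)\ge\int e^{\lambda\langle x,\xi\rangle}\,\omega(d\xi),\qquad\lambda>0 .$$

Letting $\lambda\to\infty$ shows that $\langle x,\xi\rangle$ attains the value $|x|^2$ on the support of $\nu_{\sigma(x)}$. So $x$ lies in that support. ∎

*Proof of Lemma 2.* We start with a uniqueness fact. Let $\mu$ be a signed measure on $\bigcup_i\sigma_i(E_i)$ whose moments all vanish, and suppose that $\int e^{cy^1}d|\mu|<\infty$ for some $c>0$. Then $\mu=0$. Indeed, for any polynomial $p$, the image of $p\mu$ under $y^1$ has exponential tails and vanishing moments, so it is zero. Thus $\int_{\{y^1\le r\}}p\,d\mu=0$ for all $p$ and $r$. These sets are bounded, so the Weierstrass theorem applies.

By the chain rule, $L(p\circ\sigma_i)=(\mathcal Lp)\circ\sigma_i$, where $\mathcal L$ depends only on the type. On polynomials of bounded degree, $P_t$ is a polynomial in $L$, including for $t=\infty$. Hence the moments of $\sigma_i(X_t)$ given $X_0=x$ depend only on $t$ and $\sigma_i(x)$. The uniqueness fact gives (2) and the common measure $\gamma_\Omega$. Since $\sigma_i$ is proper, $\sigma_i(E_i)$ is the support of $\gamma_\Omega$. If $F\in L^2(\gamma_\Omega)$ is orthogonal to all polynomials, the same fact applied to $F\gamma_\Omega$ gives $F=0$. This proves (1).

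The map $p\circ\sigma_i\mapsto p\circ\sigma_j$ is therefore an isomorphism of graded algebras that commutes with $L$. By (6), it preserves the Fischer product, which equals $\Gamma_n/n!$ in degree $n$. By Lemma 1 and (3),

$$\int e^{\lambda\langle x,\xi\rangle}\,\nu^i_{\sigma_i(z)}(d\xi)=\sum_a\lambda^{\deg a}\,a(x)\,a(z),$$

where $a$ runs through a homogeneous orthonormal basis of $\mathbb R[\sigma_i]$. This proves part (3), with $K_\lambda$ symmetric.

Consequently,

$$K_\lambda(y,y')^{-1}\,e^{\lambda\langle\xi,\xi'\rangle}\,\nu_y^i(d\xi)\,\nu^i_{y'}(d\xi')$$

is a coupling of $\nu_y^i$ and $\nu_{y'}^i$. As $\lambda\to\infty$, it concentrates on the maximizers of $\langle\xi,\xi'\rangle$. These are the closest pairs, because the norm is constant on each fibre. The maximum equals $\lim\lambda^{-1}\log K_\lambda(y,y')$, which does not depend on $i$. This proves part (4). ∎

## Appendix B. Proof of Lemma 4

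Write $h_t^\varepsilon=d\pi_t^\varepsilon/d\gamma$, $\mathbf w^\varepsilon=\mathbf w^{\pi^\varepsilon}$, and

$$\phi_t^\varepsilon=\frac{P_t(\psi e^{\varepsilon u})}{P_te^{\varepsilon u}}=\mathbb E[\psi(X_0)\mid X_t=\cdot\,].$$

Let $\langle\cdot,\cdot\rangle_\varepsilon$ and $\|\cdot\|_\varepsilon$ refer to $L^2(\pi_t^\varepsilon\,dt)$.

For small $\varepsilon$, the Hessian of the negative Lebesgue log-density of $\pi^\varepsilon$ lies between $\frac12\mathrm{Id}$ and $\frac32\mathrm{Id}$. The Brascamp–Lieb and Cramér–Rao bounds on $\operatorname{Cov}(X_0\mid X_t)$ give the same bounds for $\pi^\varepsilon_t$. So $\mathbf w_t^\varepsilon$ is Lipschitz, uniformly in $t$.

**Expansions.** We have $|u|\lesssim1+|x|^2$, $|\nabla u|\lesssim1+|x|$, and $1/P_te^{\varepsilon u}\le P_te^{-\varepsilon u}$. Use $\nabla P_t=e^{-t}P_t\nabla$, Hölder's inequality, and the contractivity of $P_t$ on $L^p(\gamma)$. For small $\varepsilon$, these bound the first three $\varepsilon$-derivatives of $\log P_te^{\varepsilon u}$, $e^t\mathbf w^\varepsilon_t$, $e^t\nabla\phi^\varepsilon_t$ and $h^\varepsilon_t$ in $L^4(\gamma)$, uniformly in $t$. Hence, in $L^4(\gamma)$,

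$$\begin{aligned}\log P_te^{\varepsilon u}&=\varepsilon P_tu+\tfrac{\varepsilon^2}2B_t(u,u)+O(\varepsilon^3),\\ \mathbf w_t^\varepsilon&=\varepsilon\nabla P_tu+\tfrac{\varepsilon^2}2\nabla B_t(u,u)+O(\varepsilon^3e^{-t}),\\ \nabla\phi_t^\varepsilon&=\nabla P_t\psi+O(\varepsilon e^{-t}),\qquad h_t^\varepsilon=1+O(\varepsilon).\end{aligned} \tag{11}$$

By Mehler's formula, $h^\varepsilon_t\to1$ also locally uniformly in $x$, uniformly in $t$.

**The generated law.** We use the likelihood-ratio method of path-space sensitivity analysis; see, for example, [9]. Let $\mathbb P$ be the path law of the exact reverse process on $[0,T]$, started from $\pi_T^\varepsilon$. Let $\mathbb Q$ be the path law of a model $\mathbf v$, and put $\mathbf e=\mathbf v-\mathbf w^\varepsilon$. Both drifts are Lipschitz, so Girsanov's theorem gives

$$\zeta:=\log\frac{d\mathbb Q}{d\mathbb P}=-\log h_T^\varepsilon(Y_0)+\sqrt2\int_0^T\mathbf e_{T-t}(Y_t)\cdot dW_t-\int_0^T|\mathbf e_{T-t}(Y_t)|^2\,dt .$$

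The variable $e^\zeta-1-\zeta$ is nonnegative. Its $\mathbb P$-mean is $\mathcal J(\pi^\varepsilon,\mathbf v)$, by the first identity in (2) applied to $\pi_T^\varepsilon$. Under $\mathbb P$ we also have

$$\psi(Y_T)=\phi_T^\varepsilon(Y_0)+\sqrt2\int_0^T\nabla\phi^\varepsilon_{T-t}(Y_t)\cdot dW_t .$$

Expand $\mathbb E_{\mathbb P}[\psi(Y_T)(e^\zeta-1)]$ and apply Itô's isometry. Then let $T\to\infty$, so that $\mathbb E_{\mathbb P}|\log h_T^\varepsilon(Y_0)|\to0$. This gives

$$\Big|\int\psi\,d(m_{\mathbf v}-\pi^\varepsilon)-2\langle\nabla\phi^\varepsilon,\mathbf e\rangle_\varepsilon\Big|\le2\|\psi\|_\infty\,\mathcal J(\pi^\varepsilon,\mathbf v). \tag{12}$$

**The optimal residual.** Let $\mathcal M^\varepsilon$ be the closure of the linear space of $\mathcal V$-models in $L^2(\pi_t^\varepsilon\,dt)$. Let $\mathbf r^\varepsilon$ be the component of $\mathbf w^\varepsilon$ orthogonal to it. Then $\mathcal J_*(\pi^\varepsilon)=\|\mathbf r^\varepsilon\|_\varepsilon^2$, and $\mathbf w^\varepsilon-\mathbf v^n\to\mathbf r^\varepsilon$ along every minimizing sequence.

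When $\kappa=2$, the field $\nabla P_tu$ lies in $\mathcal M^\varepsilon$, by truncation in time. In both cases, (11) therefore gives $\|\mathbf r^\varepsilon\|_\varepsilon=O(\varepsilon^\kappa)$ and

$$\varepsilon^{-\kappa}\mathbf r^\varepsilon=\mathbf g-\mathbf v^\varepsilon+o(1)\quad\text{in }\|\cdot\|_\varepsilon,\qquad\text{for some }\mathbf v^\varepsilon\in\mathcal M^\varepsilon .$$

Let $\mathbf r$ be any weak limit point of $\varepsilon^{-\kappa}\sqrt{h^\varepsilon}\,\mathbf r^\varepsilon$ in $L^2(\gamma\,dt)$. We claim that $\mathbf r_t=\Pi^\perp\mathbf g_t$ for almost every $t$.

First, $\mathbf r^\varepsilon$ is orthogonal to $\chi(t)\mathbf v(x)$ for $\chi\in C_c(0,\infty)$ and Lipschitz $\mathbf v\in\mathcal V$. Passing to the limit and using Assumption 1 gives $\mathbf r_t\perp\mathcal V\cap L^2(\gamma)$ for almost every $t$.

Second, let $\mathbf n\in L^2$ have compact support and satisfy $\int\mathbf n\cdot\mathbf v\,dx=0$ for all $\mathbf v\in\mathcal V$. Then $\iint\chi(t)\,\mathbf n\cdot\mathbf v_t^\varepsilon\,dx\,dt=0$. Since $h^\varepsilon\to1$ locally uniformly, the same identity holds for $\mathbf g-\mathbf r$. By the Hahn–Banach theorem and separability, countably many such $\mathbf n$ determine $\mathcal V$. So $\mathbf g_t-\mathbf r_t\in\mathcal V$ for almost every $t$, which proves the claim.

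**Conclusion.** The whole family converges weakly to $\Pi^\perp\mathbf g$, which is nonzero because $\Lambda(\mathbf g,\psi)\neq0$. Hence $\mathcal J_*(\pi^\varepsilon)\asymp\varepsilon^{2\kappa}$. By (11),

$$\varepsilon^{-\kappa}\langle\nabla\phi^\varepsilon,\mathbf r^\varepsilon\rangle_\varepsilon\to\Lambda(\mathbf g,\psi).$$

Now (12) gives, along every minimizing sequence,

$$\liminf_n\Big|\int\psi\,d(m_{\mathbf v^n}-\pi^\varepsilon)\Big|\ge\big(2|\Lambda(\mathbf g,\psi)|-o(1)\big)\varepsilon^\kappa-O(\varepsilon^{2\kappa}).$$

Finally, suppose that every $\mathbf w_t^\varepsilon$ belonged to $\mathcal V$. Its truncations in time would be $\mathcal V$-models with loss tending to zero, which contradicts $\mathcal J_*(\pi^\varepsilon)>0$. ∎
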